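# Policy Iteration In Environments With Constant Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In average reward reinforcement learning (RL), the mixing time usually plays the part that the horizon $1/(1-\gamma)$ plays under discounting. Howard's policy iteration is strongly polynomial for every fixed horizon, but it has remained unknown whether a fixed mixing time gives the same guarantee. In this paper, we show that it does not, and we locate the exact point of failure. Let $\kappa$ be the largest total variation distance between two next-state distributions of an MDP. If $\kappa\le 1/2$, policy iteration stops within $3|\mathcal S|(|\mathcal A|-1)$ iterations. Under any larger bound on $\kappa$ it can need $2^{\Omega(|\mathcal S|)}$ iterations, even with two actions, bounded rewards, and every policy mixing in three steps. Value iteration solves the same instances in a constant number of sweeps. Our construction makes the planner generate its own continual learning problem, in which each greedy update moves the steady state to a different task. We also prove that every long run must involve switching of this kind.

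## 1 Introduction

Policy iteration [2] is the model for much of RL. Ye [3] proved that it is strongly polynomial for a fixed discount factor. In continuing environments the natural substitute for a discount factor is a bound on the mixing time of every policy. This substitution works for value iteration under one-step mixing [12], and it works for sample complexity [13, 14]. For policy iteration, the known polynomial bounds also need the policies to share recurrent states [5, 6, 7], while the known exponential examples mix slowly or not at all [8, 9, 10, 11]. Here, we settle the case between these results: *does fast mixing alone make policy iteration efficient?*

Our question is motivated by Riemer et al. [1]. They view task switching as movement between regions of one stationary MDP, and they trace forgetting to updates that disregard the steady state. In their work, long residence times make the steady state hard to observe. We show that the same myopia can act when the steady state is known exactly. The switching then takes place across iterations of the planner, so the environment needs no long residence times.

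Our contributions are the following:

1. **Linear Time Up To One Half:** Theorem 1 bounds the number of iterations by $3|\mathcal S|(|\mathcal A|-1)$ whenever $\kappa\le1/2$. The policies need not share a recurrent state.
2. **Exponential Time Beyond One Half:** Theorem 2, our main result, gives a $2^{\Omega(|\mathcal S|)}$ lower bound with $\kappa$ arbitrarily close to $1/2$. To our knowledge, no superpolynomial lower bound was known even with polynomial mixing times.
3. **Task Switching Is Necessary:** Theorem 3 shows that a run contains only a few stretches in which one state keeps substantial steady-state probability.
4. **Myopic Bias Under Accurate Evaluation:** Corollaries 1 and 2 show that more evaluation per update can make planning exponentially slower. They also extend our results to discounted and to irreducible MDPs.

Complete proofs are in Appendix B.

## 2 Formalizing Our Planning Setting

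### 2.1 Policy Iteration For The Average Reward

Let $\mathcal M=\langle\mathcal S,\mathcal A,T,R\rangle$ be a finite MDP. We call each next-state distribution $T_{s,a}=T(\cdot\mid s,a)$ a *row*. For a signed measure $p$ and a function $f$ on $\mathcal S$, we write $pf=\sum_s p(s)f(s)$ and $\mathrm{sp}(f)=\max f-\min f$.

**Definition 1.** *The **ergodicity coefficient** $\kappa$ of $\mathcal M$ is the maximum of $d_{\rm TV}(p,q)$ over all pairs of rows $p,q$.*

Any two rows therefore satisfy
$$(p-q)f\le\kappa\,\mathrm{sp}(f).\tag{1}$$

We assume $\kappa<1$ throughout, which has several standard consequences [12]. Every stationary policy $\pi$ has a unique steady-state distribution $\mu^\pi$. After $t$ steps from any start, its state distribution is within $\kappa^t$ of $\mu^\pi$ in total variation. The mixing time $t^\pi_{\rm mix}$ is the first $t$ at which this distance is at most $1/4$ from every start. The Bellman optimality operator contracts $\mathrm{sp}$ by the factor $\kappa$.

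The average reward $\rho(\pi)$ and the bias $h^\pi$ of a deterministic policy solve
$$\rho(\pi)+h^\pi(s)=R(s,\pi(s))+T_{s,\pi(s)}h^\pi .\tag{2}$$
The bias is unique up to a constant, and (1) gives $\mathrm{sp}(h^\pi)\le\mathrm{sp}(R)/(1-\kappa)$.

*Howard's policy iteration* chooses, at every state simultaneously,
$$\pi_{k+1}(s)\in\arg\max_a Q^{\pi_k}(s,a),\qquad Q^\pi(s,a):=R(s,a)+T_{s,a}h^\pi .$$
As usual, it keeps the current action whenever that action is a maximizer. Other ties may be broken arbitrarily. It stops when no action changes, at which point the policy is optimal. We count the iterations that change the policy.

### 2.2 The Role Of Mixing And Discounting

Discounting is a special form of mixing. If we replace each row $p$ by $\gamma p+(1-\gamma)\nu$ for a fixed distribution $\nu$, then average reward policy iteration on the new MDP is exactly discounted policy iteration on the old one. In this case *all* rows share mass $1-\gamma$, and $O\big(\frac{|\mathcal S||\mathcal A|}{1-\gamma}\log\frac{e}{1-\gamma}\big)$ iterations suffice [3, 4, 5].

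Definition 1 asks only that every *two* rows share mass $1-\kappa$. This yields the same contraction rate for each policy's chain and for value iteration. However, the shared mass can now depend on the pair, so the steady state can move around the MDP as the policy changes.

## 3 Linear Time Up To One Half

When rows overlap enough, this movement does no harm.

**Theorem 1.** *(Linear Regime): If $\kappa\le1/2$, Howard's policy iteration stops within $3|\mathcal S|(|\mathcal A|-1)$ iterations. If $\kappa<1/2$, it stops within $|\mathcal S|(|\mathcal A|-1)$ iterations.*

The proof tracks the worst action in use. One iteration multiplies the largest optimality gap by at most $\kappa/(1-\kappa)$. At $\kappa=1/2$ this factor is one, and we must rule out sustained equality. The equality case points to the example below.

## 4 Self-Induced Task Switching

### 4.1 A Three State Example

Task indices are taken modulo 3, and $\mathbf 1_s$ denotes the point mass at $s$.

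**Example 1.** *(Rotating Steady State): Take three states $z_0,z_1,z_2$ and let $e_j=\frac12(\mathbf 1_{z_j}+\mathbf 1_{z_{j+1}})$. At $z_j$, the **idle** action has reward $1$ and row $e_{j-1}$. The **active** action has reward $-1$ and row $e_j$.*

Here $\kappa=1/2$, and idling everywhere earns $\rho=1$. We say that a policy is *in task $j$* if $z_j$ is the only active one of these three states. Such a policy has steady state $e_j$, average reward $0$, and bias $(0,2,4)$ on $(z_j,z_{j+1},z_{j+2})$. The advantages of active over idle at these states are $(-3,0,-3)$.

The greedy update thus repairs the mistake at $z_j$, but it is indifferent to making the same mistake at $z_{j+1}$. The reason is that $z_{j+2}$ looks valuable, on account of transient rewards collected on the way back to the old steady state. This is the blindness to the limiting distribution discussed in [1, Section 5]. Any small bonus for the active action at $z_{j+1}$ sends the planner to task $j+1$.

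Fixed bonuses cannot sustain the rotation, because each new task must offer more than the last. We will supply the bonuses from a counter that the rotation itself drives.

### 4.2 Scaling The Example

We attach a region $\mathcal X_j$ to each task. Long residence times force long mixing times [1, Proposition 2], so every action in a region will leave it immediately with probability close to one. For a state inside a region, the rotating values of $z_0,z_1,z_2$ act as passive task switching. An action chosen because it suits one task loses value in the next, and other states can detect this loss. Forgetting thereby implements NOR gates.

**The Counter.** A string $\beta=(\beta_0,\dots,\beta_{2n-1})\in\{0,1\}^{2n}$ has $n$ cells $\beta[i]=(\beta_{2i},\beta_{2i+1})$, each holding an incoming carry and a digit. Define
$$F(\beta)_0=1,\qquad F(\beta)_{2i+1}=\beta_{2i}\oplus\beta_{2i+1},\qquad F(\beta)_{2i+2}=\beta_{2i}\beta_{2i+1},$$
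where the carry out of the last cell is discarded. Each output bit depends on one cell, so we can write $F(\beta)_b=f_b(\beta[i_b])$, with $i_0=0$ and $f_0\equiv1$.

**The Regions.** Region $\mathcal X_j$ has $8n$ states, each with a set of inputs $\mathrm{In}(s)$. Below, $0\le i<n$, $\xi=(\xi_0,\xi_1)\in\{0,1\}^2$, and $l\in\{0,1\}$.

- *Counter gates* $c_{j,i,\xi}$ have trigger $j$. Their inputs are all $c_{j-1,i_b,\xi'}$ with $b\in\{2i,2i+1\}$ and $f_b(\xi')\ne\xi_{b-2i}$. There are at most five of these.
- *Delay gates* $w_{j,2i+l}$ have trigger $j+1$. Their inputs are the two gates $c_{j,i,\xi}$ with $\xi_l=1$.
- *Readouts* $y_{j,2i+l}$ have three inputs: $w_{j,2i+l}$ and the two gates $c_{j,i,\xi}$ with $\xi_l=0$.

For $s\in\mathcal X_j$, let $\ell(s)=\mathbf 1_s-e_j$. We also set $\ell(y_{j,-1})=0$.

**Definition 2.** *For $0<\delta\le1/100$ and $n\ge1$, the MDP $\mathcal M_n$ has state space $\{z_0,z_1,z_2\}\cup\mathcal X_0\cup\mathcal X_1\cup\mathcal X_2$ and the following actions.*

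| State | Action | Reward | Row |
|---|---|---|---|
| $z_j$ | idle | $1$ | $e_{j-1}$ |
| | active | $-1$ | $e_j+\delta\,\ell(y_{j,2n-1})$ |
| gate $s\in\mathcal X_j$ with trigger $\tau$ | idle | $0$ | $e_j$ |
| | active | $9\delta^2-12\delta$ | $e_j+3\delta(\mathbf 1_{z_{\tau-1}}-\mathbf 1_{z_\tau})+\delta\sum_{s'\in\mathrm{In}(s)}\ell(s')$ |
| readout $s=y_{j,b}$ | idle | $0$ | $e_j+\delta\,\ell(y_{j,b-1})$ |
| | active | $9\delta^2$ | $e_j+\delta\,\ell(y_{j,b-1})+\delta\sum_{s'\in\mathrm{In}(s)}\ell(s')$ |

Every row has at most eight nonzero entries. All probabilities and rewards come from a finite set that does not depend on $n$.

**Theorem 2.** *(Exponential Regime): The MDP $\mathcal M_n$ has $24n+3$ states, two actions, rewards in $[-1,1]$, and $\kappa\le\frac12+6\delta$. In particular, $t^\pi_{\rm mix}\le3$ for every stationary policy. From a suitable policy $\pi_0$, Howard's policy iteration performs $2^n$ iterations without meeting a tie. Throughout them $\rho(\pi_k)\le5\delta^3$, whereas the optimal average reward is $1$.*

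Since $\delta$ can be arbitrarily small, Theorems 1 and 2 cover every bound on $\kappa$. The worst case passes directly from linear to exponential.

### 4.3 Task Switching Is Necessary

In the run of Theorem 2, each state has steady-state probability zero at least once in any three consecutive iterations. Behavior of this kind is unavoidable. Call a block of consecutive policies *$\alpha$-stable* if a single state has steady-state probability at least $\alpha$ under all of them.

**Theorem 3.** *(Short Task Durations): Let $H=1/(1-\kappa)$ and $0<\alpha\le1$. There is a length $W=O(H^3\log(2H)/\alpha)$ such that any run of Howard's policy iteration contains at most $|\mathcal S|(|\mathcal A|-1)$ disjoint $\alpha$-stable blocks of length $W$.*

The state may differ between blocks, and the optimal policy need not visit it.

## 5 Myopic Bias Under Accurate Evaluation

**Bootstrapping:** Modified policy iteration [12] follows each greedy update by $m$ applications of the evaluation operator $V\mapsto R^\pi+T^\pi V$. The case $m=1$ is value iteration. Taking $m$ far above the mixing time removes stale estimates, but it can be very costly.

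**Corollary 1.** *Let $\delta=1/100$ and start from $V=h^{\pi_0}$ on $\mathcal M_n$. After 11 sweeps of value iteration the greedy policy is optimal, for every $n$. Modified policy iteration with any $m\ge16n+24$ instead visits the policies $\pi_1,\dots,\pi_{2^n}$ of Theorem 2.*

**Discounting and Irreducibility:** The same threshold governs bounds that are uniform in the discount factor. The lower bound also does not depend on having transient states.

**Corollary 2.** *If $\kappa\le1/2$, discounted policy iteration stops within $|\mathcal S|(|\mathcal A|-1)$ iterations for every $\gamma<1$. If $1-\delta^{2n+3}\le\gamma<1$, discounted policy iteration on $\mathcal M_n$ visits $\pi_0,\dots,\pi_{2^n}$. So does average reward policy iteration on a perturbation of $\mathcal M_n$ with $\kappa\le\frac12+6\delta$ and all transition probabilities positive.*

## 6 Implications For Continual RL

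A small mixing time guarantees that each policy can be evaluated quickly. Our results show that it does not guarantee that greedy updates make useful progress. Beyond $\kappa=1/2$, a polynomial bound for Howard's rule needs a further assumption, such as a common renewal state or a lower bound on steady-state probabilities.

**Looking Forward.** Our lower bound uses a specified initial policy, and one comparison per iteration has an exponentially small margin. It therefore does not address random initialization or evaluation from a polynomial number of samples. Whether self-induced task switching persists under such noise remains open.

## A Connections To Literature On Policy Iteration

**Upper Bounds Without Discounting:** Feinberg and Huang [6] require one state that every action reaches with probability bounded below. Akian and Gaubert [7] require one state whose expected hitting time is bounded under every policy. Both reduce the problem to a discounted one. Scherrer [5, Section 4] requires all policies to have the same recurrent states, and leaves the general analysis open. Example 1 satisfies none of these conditions, although Theorem 1 applies to it.

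**Lower Bounds:** Fearnley [8] adapted Friedmann's binary counter [15] to MDPs, and [9, 10] obtained discounted and smoothed lower bounds. Fearnley's construction uses actions with exponentially long residence times. More generally, by [7], a hard family with a sink that every policy reaches cannot have polynomial mixing times. Zhong and Ye [11] recently proved an exponential lower bound for deterministic average reward MDPs, which have $\kappa=1$. Adding restarts at a constant rate would make any of these examples mix quickly, but it would destroy the lower bound by Section 2.2.

**Origins Of Our Techniques:** The counting in Theorems 1 and 3 follows the action elimination method of [3, 4, 5]. Convergence of Newton-type iterations when transition rows are close goes back to [17]. Fearnley and Savani [16] simulate circuits by strategy improvement in games, using Friedmann's counters as clocks. The map $F$ is a standard pipelined counter. The language of task regions, myopia and forgetting comes from [1]. The new ingredients are the three state clock, the feedback through which the counter sustains it, the equality analysis at $\kappa=1/2$, and the localization to blocks in Theorem 3.

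## B Detailed Proofs

### B.0 Optimality Gaps

Let $(\rho^*,h^*)$ solve the optimality equation $\rho^*+h^*(s)=\max_a[R(s,a)+T_{s,a}h^*]$. Define the *gap*
$$\Delta(s,a)=\rho^*+h^*(s)-R(s,a)-T_{s,a}h^*\ge0 .$$
Every state has an action of gap zero, so there are at most $|\mathcal S|(|\mathcal A|-1)$ positive gap values.

Along a run, let $P_k$ be the transition matrix of $\pi_k$, and put
$$\Delta_k(s)=\Delta(s,\pi_k(s)),\quad\Gamma_k=\max_s\Delta_k(s),\quad u_k=h^*-h^{\pi_k},\quad U_k=\mathrm{sp}(u_k),\quad g_k=\rho^*-\rho(\pi_k).$$
Equation (2) gives
$$u_k+g_k=\Delta_k+P_ku_k .\tag{3}$$
Also $Q^{\pi_k}(s,a)=\rho^*+h^*(s)-\Delta(s,a)-T_{s,a}u_k$. Hence $\pi_{k+1}(s)$ minimizes the *cost* $\Delta(s,a)+T_{s,a}u_k$.

Taking spans in (3) gives $U_k\le\Gamma_k+\kappa U_k$. Comparing the cost of $\pi_{k+1}(s)$ with that of a zero gap action, and using (1), gives $\Delta_{k+1}(s)\le\kappa U_k$. Thus
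$$U_k\le\frac{\Gamma_k}{1-\kappa},\qquad\Gamma_{k+1}\le\kappa U_k .\tag{4}$$
If $\Gamma_k=0$, then $u_k$ is constant, every current action is greedy, and the run stops.

### B.1 Proof of Theorem 1

**Theorem 1:** *The run has at most $3|\mathcal S|(|\mathcal A|-1)$ iterations if $\kappa\le1/2$, and at most $|\mathcal S|(|\mathcal A|-1)$ if $\kappa<1/2$.*

**Proof Sketch:** The sequence $\Gamma_k$ is nonincreasing and takes few values. If it stalls, the equality case of (1) produces a state that abandons a greedy action, which the algorithm never does.

**Analysis for $\kappa<1/2$:** By (4), $\Gamma_k$ decreases strictly while it is positive. Each $\Gamma_k$ is a gap value, so the bound follows.

**Analysis for $\kappa=1/2$:** By (4), $\Gamma_k$ is nonincreasing. It suffices to exclude $\Gamma_k=\Gamma_{k+1}=\Gamma_{k+2}=\Gamma_{k+3}=\Gamma>0$. Suppose this occurs, and let $i\in\{k,k+1,k+2\}$. Then (4) forces $U_i=2\Gamma$.

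Let $S_i^+$ and $S_i^-$ be the sets on which $u_i$ is largest and smallest. Let $m_i$ be the minimum of $pu_i$ over all rows $p$. By (1), every row has $pu_i\in[m_i,m_i+\Gamma]$. Call a row *$i$-low* or *$i$-high* if it attains the lower or the upper endpoint.

Subtracting (3) at $s'\in S_i^-$ from (3) at $s\in S_i^+$ gives
$$2\Gamma=[\Delta_i(s)-\Delta_i(s')]+[(P_iu_i)(s)-(P_iu_i)(s')].$$
Each bracket is at most $\Gamma$, so both equal $\Gamma$. Therefore $\pi_i$ uses gap $\Gamma$ and an $i$-high row on $S_i^+$. It uses gap zero and an $i$-low row on $S_i^-$.

If $p$ is $i$-high and $q$ is $i$-low, then (1) is an equality for $f=u_i$. This means that $(p-q)^+$ has mass $1/2$ and lies on $S_i^+$, while $(p-q)^-$ has mass $1/2$ and lies on $S_i^-$. Rows of both kinds exist. So every $i$-high row puts mass at least $1/2$ on $S_i^+$, and every $i$-low row puts mass at least $1/2$ on $S_i^-$.

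For $i\in\{k,k+1\}$ we have two further facts.

(a) If $s\in S_i^-$, its current action has the least possible cost $m_i$ and is kept. Hence $\Delta_{i+1}(s)=0$, and $S_i^-\cap S_{i+1}^+=\emptyset$.

(b) If $s\in S_{i+1}^+$, its new action has gap $\Gamma$ and so costs at least $m_i+\Gamma$. A zero gap action costs at most $m_i+\Gamma$. Hence the new row is $i$-low, and every zero gap action at $s$ is greedy. Such an action would have been kept, so $\Delta_i(s)\ne0$.

**The Contradiction:** Let $p$ be a row used by $\pi_{k+1}$ on $S_{k+1}^+$, and let $q$ be a row used by $\pi_{k+2}$ on $S_{k+2}^+$. The row $p$ is $(k+1)$-high and $k$-low. By the disjointness in (a), it puts mass exactly $1/2$ on each of $S_{k+1}^+$ and $S_k^-$. Likewise, $q$ puts mass exactly $1/2$ on each of $S_{k+2}^+$ and $S_{k+1}^-$.

Now $p$ is $(k+1)$-high and $q$ is $(k+1)$-low. Therefore
$$\min(p,q)=p-(p-q)^+=q-(p-q)^-$$
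has mass $1/2$ and vanishes on both $S_{k+1}^+$ and $S_{k+1}^-$. It must be supported on $S_k^-\cap S_{k+2}^+$. A state in this intersection has $\Delta_{k+1}(s)=0$ by (a) and $\Delta_{k+1}(s)\ne0$ by (b). ∎

### B.2 Proof of Theorem 2

**Theorem 2:** *On $\mathcal M_n$ we have $\kappa\le\frac12+6\delta$, and policy iteration can spend $2^n$ iterations at average reward at most $5\delta^3$.*

**Proof Sketch:** We write down the policies of the run and evaluate each of them. The gates act as NOR gates and advance the counter. The readouts then offer a larger bonus in the next task than in the current one, which breaks the tie of Example 1.

**Rows and Mixing:** Each row in Definition 2 has total mass one. Mass is subtracted outside the support of $e_j$ only in the active row of a counter gate in $\mathcal X_j$. Its entry at $z_{j-1}$ is at least $3\delta-5\delta/2>0$. At each of the two states supporting $e_j$, at most $3\delta+5\delta/2<6\delta$ is subtracted.

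So every row is a probability vector with mass at least $\frac12-6\delta$ on each of two of the states $z_0,z_1,z_2$. Any two such pairs intersect. Hence $\kappa\le\frac12+6\delta\le0.56$ and $\kappa^3<1/4$. The all-idle policy earns the largest reward, so $\rho^*=1$.

**Progress of the Counter:** Let $\beta^0=0$ and $\beta^{k+1}=F(\beta^k)$. The count $\sum_i2^i(\beta_{2i}+\beta_{2i+1})$ rises by exactly one under $F$ unless the last cell is $(1,1)$. That exception requires a count of at least $2^n$. So no carry is discarded from $\beta^k$ when $k<2^n$.

Put $\omega_b=\delta^{2n-1-b}$ and $\Phi(\beta)=\sum_b\omega_b\beta_b$. A cell $i$ with a single one produces an output of weight $\omega_{2i+1}\ge\omega_{2i}$. A cell with two ones produces weight $\omega_{2i+2}\ge\omega_{2i}+\omega_{2i+1}$. The new bit $F(\beta)_0$ adds $\omega_0$. Therefore
$$\Phi(\beta^{k+1})-\Phi(\beta^k)\ge\delta^{2n-1}\qquad(0\le k<2^n).\tag{5}$$

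**The Policies:** For $k\ge0$ and $j=k\bmod3$, let $\pi_k$ be active at exactly the following states:

- the state $z_j$;
- the counter gates $c_{j+2,i,\xi}$ with $\xi=\beta^{k+2}[i]$;
- the delay gates $w_{j+1,b}$ with $\beta^{k+1}_b=0$;
- the readouts $y_{j,b}$ with $\beta^k_b=1$, the readouts $y_{j+1,b}$ with $\beta_b^{k+1}=1$, and all readouts $y_{j+2,b}$.

We show that $\pi_{k+1}$ is the unique greedy policy for $\pi_k$ whenever $k<2^n$.

**Policy Evaluation:** Fix $k\ge0$. Write $\rho=\rho(\pi_k)$, $\lambda=1-\rho$, and $h=h^{\pi_k}$, normalized by $h(z_j)=0$. Equation (2) at the idle states $z_{j+1}$ and $z_{j+2}$ gives
$$h(z_{j+1})=2\lambda,\qquad h(z_{j+2})=4\lambda,\qquad(e_jh,\ e_{j+1}h,\ e_{j+2}h)=(\lambda,\ 3\lambda,\ 2\lambda).\tag{6}$$

For $s\in\mathcal X_r$, define $v(s)=h(s)+\rho-e_rh$, so that $\ell(s)h=v(s)-\rho$. Let
$$D(s)=Q^{\pi_k}(s,\text{active})-Q^{\pi_k}(s,\text{idle}),\qquad I(s)=\delta\sum_{s'\in\mathrm{In}(s)}(v(s')-\rho).$$
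By (6), $h(z_{\tau-1})-h(z_\tau)$ equals $4\lambda$ if $\tau=j$ and $-2\lambda$ otherwise. Definition 2 then gives
$$D(s)=9\delta^2+I(s)+\begin{cases}-12\delta\rho&\text{for a gate with trigger }j,\\-18\delta+6\delta\rho&\text{for any other gate},\\0&\text{for a readout.}\end{cases}\tag{7}$$
By (2), an idle gate has $v(s)=0$ and an active gate has $v(s)=D(s)$. A readout satisfies
$$v(y_{r,b})=\mathbb 1[y_{r,b}\text{ active}]\,D(y_{r,b})+\mathbb 1[b>0]\,\delta\,(v(y_{r,b-1})-\rho).\tag{8}$$

Every active readout in $\mathcal X_j$ or $\mathcal X_{j+1}$ has three idle inputs, so it has $D=9\delta^2-3\delta\rho$. Write $Y_r=v(y_{r,2n-1})$ and $\sigma=\sum_{b=1}^{2n-1}\delta^b$. Unrolling (8) gives
$$Y_j=(9\delta^2-3\delta\rho)\Phi(\beta^k)-\sigma\rho,\qquad Y_{j+1}=(9\delta^2-3\delta\rho)\Phi(\beta^{k+1})-\sigma\rho .\tag{9}$$
Equation (2) at $z_j$ reads $\rho=-1+\lambda+\delta(Y_j-\rho)$, that is,
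$$(2+\delta)\rho=\delta Y_j .\tag{10}$$
Combining (9) and (10), and using $0\le\Phi\le1/(1-\delta)$, we obtain
$$\rho=\frac{9\delta^3\Phi(\beta^k)}{2+\delta+\delta\sigma+3\delta^2\Phi(\beta^k)}\in[0,5\delta^3].\tag{11}$$

**Improvement in the Regions:** Every active gate has trigger $j+2$. Its inputs are counter gates of $\mathcal X_{j+1}$, all of which are idle. By (7) and (11), every active gate therefore has $v(s)\le-17\delta$. All inputs are gates, so $I(s)\le0$ everywhere. This leaves three cases.

- A gate whose trigger is not $j$ has $D(s)\le-17\delta$.
- A readout, or a gate with trigger $j$, that has an active input satisfies $D(s)\le9\delta^2-17\delta^2=-8\delta^2$.
- A readout, or a gate with trigger $j$, that has no active input satisfies $D(s)\ge9\delta^2-17\delta\rho\ge8\delta^2$.

The gates with trigger $j$ are the counter gates of $\mathcal X_j$ and the delay gates of $\mathcal X_{j+2}$. Both kinds read the counter gates of $\mathcal X_{j+2}$, which encode $\beta^{k+2}$. So after the update, $c_{j,i,\xi}$ is active exactly when $\xi=F(\beta^{k+2})[i]$, and $w_{j+2,b}$ is active exactly when $\beta_b^{k+2}=0$. All other gates are idle.

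Similarly, $y_{j+1,b}$ is active after the update exactly when $\beta^{k+1}_b=1$, and $y_{j+2,b}$ exactly when $\beta^{k+2}_b=1$. Every $y_{j,b}$ is active after the update, because no gate of $\mathcal X_j$ is active under $\pi_k$. These are precisely the actions of $\pi_{k+1}$ in the regions.

**Improvement at the Task States:** Definition 2 gives
$$D(z_r)=-2+e_rh-e_{r-1}h+\delta(Y_r-\rho).$$
Since $I\le0$ and $\rho\ge0$, equations (7) and (8) give $Y_r\le10\delta^2$ for all $r$. For $r\in\{j,j+2\}$, equation (6) then yields $D(z_r)\le-2-\lambda+10\delta^3\le-2$.

For $r=j+1$ and $k<2^n$, we apply (6), (10), (9) and (5) in turn:
$$\begin{aligned}D(z_{j+1})&=\delta Y_{j+1}-(2+\delta)\rho=\delta(Y_{j+1}-Y_j)\\&=\delta(9\delta^2-3\delta\rho)\big(\Phi(\beta^{k+1})-\Phi(\beta^k)\big)\ge8\delta^{2n+2}.\end{aligned}$$
So the new policy is in task $j+1$ and equals $\pi_{k+1}$. We have also shown that
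$$|D(s)|\ge8\delta^{2n+2}\quad\text{for every state }s\text{ and every }k<2^n.\tag{12}$$
Together with (11), this proves the theorem. ∎

### B.3 Proof of Theorem 3

**Theorem 3:** *A run has at most $|\mathcal S|(|\mathcal A|-1)$ disjoint $\alpha$-stable blocks of length $W=O(H^3\log(2H)/\alpha)$.*

**Proof Sketch:** Along any run, the bias error falls to a multiple of the average reward error. During a stable block, the average reward error becomes small. Together these facts permanently remove the worst action of the block's first policy.

We use the notation of Appendix B.0 and set
$$t=\lceil H\ln(8H)\rceil,\qquad C=4H(t+1),\qquad K=\lceil8CH/\alpha\rceil,\qquad W=2K+1 .$$
Then $\kappa^t\le\eta:=1/(8H)$.

**One Iteration:** Choose the additive constants of the biases successively so that $d_k:=u_k-u_{k+1}$ has minimum zero. Put $\varepsilon_k=g_k-g_{k+1}$. Greediness and (3) give $\Delta_{k+1}+P_{k+1}u_k\le u_k+g_k$. Subtracting (3) for $k+1$ yields
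$$d_k\ge P_{k+1}d_k-\varepsilon_k .\tag{13}$$
Averaging (13) under $\mu^{\pi_{k+1}}$ shows that $\varepsilon_k\ge0$. Averaging (3) under $\mu^{\pi_k}$ shows that $0\le g_k\le\Gamma_k$.

Let $P^*$ be the transition matrix of a policy with zero gaps. Since $u_{k+1}\le u_k$, greediness also gives
$$u_{k+1}+g_{k+1}\le\Delta_{k+1}+P_{k+1}u_k\le P^*u_k .\tag{14}$$

**The Bias Error:** At a minimizer of $u_k$, equation (3) provides a row $p$ with $pu_k\le\min u_k+g_k$. By (1) and (14),
$$\max u_{k+1}\le\min u_k+g_k+\kappa U_k .\tag{15}$$

If a function satisfies $f\ge P_{k+1}f-\varepsilon$, then iterating $t$ times gives
$$\min f\ge\mu^{\pi_{k+1}}f-\eta\,\mathrm{sp}(f)-t\varepsilon .$$
Apply this to $u_{k+1}$ with $\varepsilon=g_{k+1}$ and to $d_k$ with $\varepsilon=\varepsilon_k$, and add the results. Since $u_{k+1}+d_k=u_k$ and $\mathrm{sp}(d_k)\le U_k+U_{k+1}$, we get
$$\min u_{k+1}\ge\min u_k-\eta(U_k+2U_{k+1})-tg_k .\tag{16}$$

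Subtracting (16) from (15), with $\kappa=1-8\eta$, gives $(1-2\eta)U_{k+1}\le(1-7\eta)U_k+(t+1)g_k$. Hence $U_{k+1}\le(1-\frac1{2H})U_k+2(t+1)g_k$. As $g_k$ is nonincreasing,
$$U_{k+l}\le e^{-l/(2H)}U_k+Cg_k\qquad(l\ge0).\tag{17}$$

**A Stable Block:** Suppose that $z$ has steady-state probability at least $\alpha$ under $\pi_k,\dots,\pi_{k+W-1}$. Fix $k\le i<k+K$, and write $P=P_{i+1}$ and $\mu=\mu^{\pi_{i+1}}$. Let $\psi$ be the bias of the indicator reward $\mathbb 1_z$ under $P$. Then $\psi-P\psi=\mathbb 1_z-\mu(z)$ and $\mathrm{sp}(\psi)\le H$.

By (13), the function $f=d_i-\varepsilon_i\psi/\mu(z)$ satisfies $f\ge Pf$ away from $z$. It attains its minimum at $z$. Otherwise its minimizers would form a closed set avoiding $z$, although $z$ is reachable from every state. Comparing $f(z)$ with the value of $f$ at a zero of $d_i$ gives $d_i(z)\le H\varepsilon_i/\alpha$.

Summing over $i$ yields $u_k(z)-u_{k+K}(z)\le Hg_k/\alpha$. Equation (14) also gives $\max u_{i+1}\le\max u_i-g_{i+1}$. Therefore
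$$Kg_{k+K}\le\max u_k-u_{k+K}(z)\le U_k+Hg_k/\alpha\le2H\Gamma_k/\alpha ,$$
and so $Cg_{k+K}\le\Gamma_k/4$.

**Eliminating an Action:** By (4) and (17), $U_{k+K}\le(H+C)\Gamma_k\le2C\Gamma_k$. Applying (17) from time $k+K$ shows that every index $i\ge k+2K$ of the run satisfies
$$U_i\le\big(2Ce^{-4C}+\tfrac14\big)\Gamma_k<\Gamma_k .$$
Here $\Gamma_k>0$, because the run continues after $\pi_k$. By (4), $\Gamma_i<\Gamma_k$ for all $i\ge k+W$. The values of $\Gamma$ at the starts of disjoint stable blocks are thus distinct positive gaps, and there are at most $|\mathcal S|(|\mathcal A|-1)$ of them. ∎

### B.4 Proofs of Corollaries 1 and 2

**Proof Sketch:** We compare each algorithm's evaluation error with the margins of its decisions. On $\mathcal M_n$, every bias has span at most $2/0.44<5$. By (1), using a function $f$ in place of a bias $h$ changes each difference of action values by at most $\mathrm{sp}(f-h)$.

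**Value Iteration:** The all-idle policy has $\rho=1$ and a bias $h^\circ$ that vanishes on $z_0,z_1,z_2$. Define $v$ and $D$ for this policy as in Appendix B.2. Then $v=0$ on gates and $v\le0$ on readouts. Thus $D\le-2$ at task states, $D\le9\delta^2-12\delta$ at gates, and $D=9\delta^2-3\delta$ at readouts.

All of these are at most $-2\delta$, so $h^\circ$ solves the optimality equation. For $\delta=1/100$, eleven sweeps give $\mathrm{sp}(V-h^\circ)\le10(0.56)^{11}<0.02=2\delta$. The greedy policy is then all-idle.

**Modified Policy Iteration:** Since $0.56^8<1/100$, the assumption on $m$ gives $\kappa^m\le\delta^{2n+3}$. Let $V_k$ be the estimate after evaluating $\pi_k$, with $V_0=h^{\pi_0}$. Suppose that $k<2^n$ and $\mathrm{sp}(V_k-h^{\pi_k})\le11\delta^{2n+3}$. By (12), the next policy is $\pi_{k+1}$. Moreover,
$$\mathrm{sp}(V_{k+1}-h^{\pi_{k+1}})\le\kappa^m(11\delta^{2n+3}+10)\le11\delta^{2n+3}.$$
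Induction completes the proof of Corollary 1. ∎

**Discounting:** Let $\nu$ be uniform on $\mathcal S$, and let $V$ be the discounted value of a policy with rewards $R^\pi$ and transition matrix $P$. Then
$$V+(1-\gamma)\nu V=R^\pi+\gamma PV+(1-\gamma)\nu V .$$
So $V$ is a bias in the MDP with rows $\gamma T_{s,a}+(1-\gamma)\nu$. The action values of the two problems differ by a constant, and their runs coincide. The new MDP has positive transition probabilities and coefficient $\gamma\kappa$. If $\kappa\le1/2$, then $\gamma\kappa<1/2$, and Theorem 1 gives the upper bound.

On $\mathcal M_n$, a policy with average reward $\rho$ and bias $h$ satisfies
$$V-h=\rho+\gamma P(V-h)-(1-\gamma)Ph .$$
Hence $\mathrm{sp}(V-h)\le5(1-\gamma)/0.44$, and
$$\mathrm{sp}(\gamma V-h)\le17(1-\gamma)\le17\delta^{2n+3}<8\delta^{2n+2}.$$
By (12), both the discounted run and the run on the perturbed MDP visit $\pi_0,\dots,\pi_{2^n}$. This proves Corollary 2. ∎
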